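\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cD}{\mathcal{D}}
\newcommand{\vb}{\bar{v}}
\newcommand{\xb}{\bar{x}}
\newcommand{\eps}{\varepsilon}

\title{Exponential price of anarchy in the common-lines problem with several destinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orlando, Degano and Lotito computed the price of anarchy (PoA) for congested bus lines joining one origin to one destination. In their examples it returns to $1$ as demand approaches capacity. We determine how badly this can fail when the same stop serves several destinations. We assume that effective frequencies are proportional to unused capacity up to a factor $\kappa$, which is true of both frequency models they consider. If a fixed demand pattern is scaled to a fraction $\rho\to1$ of capacity, the PoA has exact order $(1-\rho)^{1-\Delta}$, where $\Delta$ measures how deeply the bottlenecks are nested. A corridor with $n$ lines of equal capacity already attains $\Delta=n$. If in-vehicle times depend only on the destination, the worst PoA with $n$ lines, $D$ destinations and load $\rho$ is $\frac1m\sum_{j=0}^{m-1}(1-\rho)^{-j}$, with $m=\min\{n,D\}$. This value is exact for $\kappa=1$ and correct within a factor $\kappa$ in general. Finally, for arbitrary in-vehicle times, the factor $2$ in the bicriteria theorem of Roughgarden and Tardos must be replaced by an explicit number asymptotic to $n/\ln n$.
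\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Common-lines problem; Price of anarchy; Wardrop equilibrium; Social optimum; Heavy traffic}

\section{Introduction}

A passenger who can reach her destination by several bus lines has good reason to board the first one that comes. When buses are full, the place she takes may be needed by someone who has no alternative line. A planner would like to know how much this behaviour can cost, and at which levels of demand.

The usual framework for this question is the common-lines problem of \cite{CR}. It was extended to networks in \cite{SF}, and congestion was incorporated in \cite{CC,CCF} through effective frequencies that vanish when a line saturates. A Braess-like paradox found in \cite{CC} shows that the equilibrium need not be efficient. More recently, Orlando, Degano and Lotito \cite{ODL} characterised the social optimum for one origin and one destination, and followed the price of anarchy (PoA) as demand grows. They considered two frequency functions, and with both the inefficiency was confined to an intermediate range of demand. Above a threshold, the equilibrium was optimal again. They proposed larger networks as the next step.

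What is known for road and queueing networks suggests that this step should change little. Under mild assumptions on the class of cost functions, the worst PoA occurs in the simplest networks, however many origins and destinations are allowed \cite{R}. An equilibrium never costs more than an optimal routing of twice the demand \cite{RT}. With polynomial costs, the PoA tends to $1$ in heavy traffic \cite{CCMS}. The closest result for costs that saturate concerns $n$ parallel $M/M/1$ queues, where the worst PoA is exactly $n$ \cite{HR,WS}. We know of no published worst-case bounds for the congested common-lines problem.

Our objective is to show that the picture changes after the smallest step beyond \cite{ODL}. We keep a single stop and allow no transfers, but the $n$ lines now serve $D$ destinations. The \emph{load} $\rho<1$ is the demand as a fraction of what the lines could carry. We assume that each effective frequency is proportional to the unused capacity of its line, up to a factor $\kappa\ge1$. The Poisson model of \cite{CC} has $\kappa<2$ for every bus size, and the power model of \cite{CCF} with exponent $\beta$ has $\kappa=\max\{\beta,1/\beta\}$. These are the two models used in \cite{ODL}. We obtain three lower bounds, each with a corresponding upper bound.

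\begin{enumerate}
\item \emph{At a given load} (Theorem \ref{teo:load}). If in-vehicle times depend only on the destination, the worst PoA is within a factor $\kappa$ of
\begin{equation}\label{eq:G}
G_m(\rho)=\frac1m\sum_{j=0}^{m-1}\frac1{(1-\rho)^j},\qquad m=\min\{n,D\}.
\end{equation}
It is therefore exponential in $m$ at every positive load, and it is known exactly when $\kappa=1$.

\item \emph{Close to capacity} (Theorem \ref{teo:pole}). For every fixed instance and demand pattern, with arbitrary in-vehicle times, the PoA has exact order $(1-\rho)^{1-\Delta}$ as $\rho\to1$. The integer $\Delta$ is determined by the demand pattern, the capacities and the destinations that each line serves. Its largest possible value is $\min\{n,D\}$.

\item \emph{Against a larger demand} (Theorem \ref{teo:bicriteria}). With arbitrary in-vehicle times, the equilibrium costs at most $\sigma^{n-2}/(\sigma-1)^{n-1}$ times the optimum for the demand multiplied by $\sigma>1$. This constant is best possible for both frequency models. It equals $1$ at $\sigma\sim n/\ln n$.
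\end{enumerate}

The examples are built on a corridor in which line $i$ terminates at the $i$-th stop. Such nested patterns are familiar in queueing theory \cite{GR}. The decomposition that defines $\Delta$ goes back to \cite{DM}. It is used in \cite{HCG} for first-come-first-served queues, where it determines the constants in the heavy-traffic delays; here it determines their exponents. Exponents governed by a longest chain of blocks also occur for non-negative matrices \cite{Ro} and for the vector Dyson equation \cite{KR}. As in \cite{KR}, we first compare quantities within a block and then balance different blocks.

The rest of the paper has the following structure. Section \ref{sec:model} describes the model. Section \ref{sec:eq} bounds the cost of an equilibrium, proves that one exists, and solves the corridor. Section \ref{sec:poa} contains the three main results, and Section \ref{sec:num} gives two numerical examples. Two appendices collect elementary properties of the frequencies and of the bottlenecks.

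\section{The common-lines problem with several destinations}\label{sec:model}

In this section we describe the model, which is the case of the network model of \cite{CC} in which all passengers board at one stop.

The stop $O$ is served by the lines $A=\{1,\dots,n\}$. Each destination $d\in\cD=\{1,\dots,D\}$ has a demand $x_d>0$ and is served by a non-empty set of lines $A_d\subseteq A$, with in-vehicle times $t_{id}\ge0$ for $i\in A_d$. We say that the in-vehicle times are \emph{common} if $t_{id}=t_d$ for all $i\in A_d$, as happens when the lines follow the same road. Line $i$ has a finite saturation flow $\vb_i$ and a continuous, decreasing effective frequency $f_i:[0,\vb_i)\to(0,\infty)$, which tends to $0$ at $\vb_i$.

For a vector $a$ and a set of indices $J$ we write $a(J)=\sum_{j\in J}a_j$. For $P\subseteq\cD$ we put $A(P)=\bigcup_{d\in P}A_d$. A \emph{line flow} is a matrix $y=(y_{id})\ge0$ such that
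\[
y_{id}=0\ \text{ for } i\notin A_d,\qquad \sum_i y_{id}=x_d,\qquad y_i:=\sum_d y_{id}<\vb_i .
\]
We also write $y_i(P)=\sum_{d\in P}y_{id}$.

A passenger bound for $d$ chooses a non-empty strategy $s\subseteq A_d$ and takes the first bus of $s$ that has room. An \emph{assignment} consists of strategy flows $h_{sd}\ge0$, with $\sum_s h_{sd}=x_d$, and a line flow $v$ satisfying
\begin{equation}\label{eq:v}
v_{id}=\varphi_i\sum_{s\ni i}\frac{h_{sd}}{\varphi(s)},\qquad\text{where } \varphi_i=f_i(v_i).
\end{equation}
The expected transit time of a strategy and the waiting cost of a destination are
\[
T_{sd}=\frac{1+\sum_{i\in s}t_{id}\varphi_i}{\varphi(s)},\qquad \alpha_d=\sum_s\frac{h_{sd}}{\varphi(s)}.
\]
The social cost is $\sum_{s,d}h_{sd}T_{sd}=\sum_{i,d}t_{id}v_{id}+\sum_d\alpha_d$.

\begin{definition}
An assignment is an \emph{equilibrium} if $h_{sd}>0$ implies $T_{sd}=T_d:=\min_{s'}T_{s'd}$. Its social cost is $WSC=\sum_dT_dx_d$. The least social cost of an assignment is denoted by $OSC$, and $PoA=WSC/OSC$.
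\end{definition}

All our bounds, upper and lower, hold for every equilibrium of the instances concerned, so uniqueness plays no role.

By \cite[Theorem 3.1]{ODL}, applied to each destination, the least social cost of an assignment with line flow $y$ is
\begin{equation}\label{eq:SC}
SC(y)=\sum_{i,d}t_{id}y_{id}+\sum_d\omega_d(y),\qquad \omega_d(y)=\max_i\frac{y_{id}}{f_i(y_i)}.
\end{equation}
Indeed, \eqref{eq:v} gives $\alpha_d\ge\omega_d(y)$. Equality is obtained by giving the strategy $s(\theta)=\{i:y_{id}>\theta f_i(y_i)\}$ the flow $\sum_{i\in s(\theta)}f_i(y_i)\,d\theta$, for $0<\theta<\omega_d(y)$. The function $SC$ is continuous, and
\begin{equation}\label{eq:SClow}
SC(y)\ge y_i/f_i(y_i)\qquad\text{for every } i.
\end{equation}
Hence its minimum $OSC$ is attained whenever a line flow exists.

\begin{definition}
The \emph{load} of the demand $x$ is $\rho=\max_{\emptyset\ne P\subseteq\cD}x(P)/\vb(A(P))$.
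\end{definition}

By the max-flow min-cut theorem, line flows exist if and only if $\rho<1$, and then $\rho$ is the minimum of $\max_i y_i/\vb_i$ over all line flows. We assume $\rho<1$ and put $b=\rho/(1-\rho)$.

\begin{definition}
The frequencies are \emph{regular}, with constants $0<\gamma\le\Gamma$, if
\begin{equation}\label{eq:reg}
\gamma f_i(z)\le \vb_i-z\le\Gamma f_i(z)\qquad\text{for all } i\in A \text{ and } 0\le z<\vb_i.
\end{equation}
We write $\kappa=\Gamma/\gamma$. Given a frequency function $f$, a line is \emph{of type $f$} if its frequency is $\mu f(z/\mu)$ for some $\mu>0$.
\end{definition}

Lines of the same type differ only in their number of buses per hour. They satisfy \eqref{eq:reg} with the same constants, and their saturation flows can be chosen freely. Appendix \ref{app:f} gives the constants for the two models in \cite{ODL}. The case $\kappa=1$ is that of linear frequencies, $f_i(z)=(\vb_i-z)/\gamma$.

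We will use the following standard description of equilibria (compare \cite{CC,CCF}).

\begin{lemma}\label{lem:eq}
At an equilibrium, the following hold for every destination $d$.
\begin{enumerate}
\item[(a)] The numbers $q_{id}=(T_d-t_{id})_+\varphi_i$, for $i\in A_d$, add up to $1$.
\item[(b)] For $i\in A_d$, we have $v_{id}=\alpha_d\varphi_i$ if $t_{id}<T_d$, and $v_{id}=0$ if $t_{id}>T_d$.
\item[(c)] $\alpha_d\le T_dx_d$, and $v_{id}\le\alpha_d\varphi_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality $T_{sd}\ge T_d$ is equivalent to $\sum_{i\in s}(T_d-t_{id})\varphi_i\le1$, with equality exactly for the strategies of minimal time. The maximum of this sum over $s$ is therefore $1$, which is (a). Every maximiser contains all the lines with $t_{id}<T_d$ and none with $t_{id}>T_d$, so (b) follows from \eqref{eq:v}. Part (c) follows from \eqref{eq:v} and $T_dx_d=\alpha_d+\sum_it_{id}v_{id}$.
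\end{proof}

We set $q_{id}=0$ for $i\notin A_d$. With common in-vehicle times we have $T_d>t_d$, so $v_{id}=\alpha_d\varphi_i$ for every $i\in A_d$.

\section{Existence and cost of the equilibrium}\label{sec:eq}

Our goal in this section is a bound on $WSC$ in terms of $OSC$ and $n$, together with the example that shows it to be sharp for linear frequencies. The main tool is an ordering of the lines in which the excess flow on each line is controlled by the cost attached to the preceding ones.

\begin{lemma}\label{lem:order}
Consider an equilibrium and a line flow $y$ for the same demand. Let $c_i=\sum_dT_dy_{id}$ and $\tau_i=\sum_dt_{id}y_{id}$. The lines can be numbered so that, with $C_k=c_1+\dots+c_k$ and $C_0=0$,
\begin{equation}\label{eq:order}
v_k-y_k\le\varphi_kC_{k-1}\qquad\text{for } k=1,\dots,n.
\end{equation}
Moreover, $C_n=WSC$ and
\begin{equation}\label{eq:ck}
c_k\le\tau_k+\sum_dq_{kd}\,\frac{y_{kd}}{\varphi_k}.
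\end{equation}
\end{lemma}

\begin{proof}
Let $J\subseteq A$ be non-empty, and let $p_d=\sum_{i\in J}v_{id}/x_d$. Then $p_d\le1$, and $p_d\le T_d\varphi(J)$ by Lemma \ref{lem:eq}(c). Therefore
\[
\sum_{i\in J}(v_{id}-y_{id})\le p_d\Big(x_d-\sum_{i\in J}y_{id}\Big)\le\varphi(J)\sum_{i\notin J}T_dy_{id}.
\]
Adding over $d$ gives $\sum_{i\in J}(v_i-y_i)\le\varphi(J)\,c(A\setminus J)$. Hence some $i\in J$ satisfies $v_i-y_i\le\varphi_i\,c(A\setminus J)$. Starting with $J=A$, we give such a line the next number, remove it from $J$, and repeat. This proves \eqref{eq:order}. Finally, $C_n=\sum_dT_dx_d$, and \eqref{eq:ck} follows from $T_d\le t_{kd}+q_{kd}/\varphi_k$ for $k\in A_d$.
\end{proof}

\begin{theorem}\label{teo:cost}
Assume that the frequencies are regular. Then an equilibrium exists, and every equilibrium satisfies
\begin{equation}\label{eq:cost}
1+\frac{WSC}{\Gamma}\le\Big(1+\frac{OSC}{\gamma n}\Big)^n .
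\end{equation}
\end{theorem}

\begin{proof}
Let $y$ be an optimal line flow, and number the lines as in Lemma \ref{lem:order}. By \eqref{eq:reg} and \eqref{eq:order},
\[
\gamma f_k(y_k)\le(\vb_k-v_k)+(v_k-y_k)\le\varphi_k(\Gamma+C_{k-1}).
\]
Thus $y_{kd}/\varphi_k\le\omega_d(y)(\Gamma+C_{k-1})/\gamma$. Put $\xi_k=\tau_k+\sum_dq_{kd}\,\omega_d(y)$. Since $\Gamma\ge\gamma$, inequality \eqref{eq:ck} gives $c_k\le\xi_k(\Gamma+C_{k-1})/\gamma$, that is,
\[
\Gamma+C_k\le(\Gamma+C_{k-1})(1+\xi_k/\gamma).
\]
By Lemma \ref{lem:eq}(a), $\sum_k\xi_k=OSC$. Multiplying over $k$ and using the inequality of arithmetic and geometric means, we obtain \eqref{eq:cost}.

To prove existence, fix $\eta>0$. Replace $f_i$ by the continuous function equal to $\max\{f_i,\eta\}$ on $[0,\vb_i)$ and to $\eta$ beyond, and drop the constraints $v_i<\vb_i$. The flow matrices now form a polytope. To each matrix $v$ we associate the set of matrices obtained from \eqref{eq:v}, with the frequencies evaluated at $v$, by splitting the demands among strategies of minimal time. This correspondence has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is an equilibrium of the modified problem.

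Lemmas \ref{lem:eq} and \ref{lem:order} apply to this equilibrium, and it still satisfies $\vb_i-v_i\le\Gamma\varphi_i$. The argument above, with the same $y$, therefore bounds its cost by a constant $M$ independent of $\eta$. By Lemma \ref{lem:eq}(c), $v_i\le M\varphi_i$, so $\vb_i\le(\Gamma+M)\varphi_i$. For small $\eta$ this forces $\varphi_i>\eta$. Then $v_i<\vb_i$ and $\varphi_i=f_i(v_i)$ for all $i$, and we have an equilibrium of the original problem.
\end{proof}

We now introduce the example, shown in Figure \ref{fig:corridor}.

\begin{definition}
A \emph{corridor} of size $n$ has $n$ lines, $n$ destinations and common in-vehicle times, with $A_d=\{d,\dots,n\}$. Thus line $i$ serves the destinations $1,\dots,i$. The \emph{direct flow} sends all passengers bound for $d$ on line $d$.
\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick]
\foreach \p/\l in {0/O,2/1,4/2,6/3,8/4}{
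  \node[circle,draw,minimum size=20] at (\p,0) {$\l$};
  \draw[dotted] (\p,-0.45)--(\p,-2.5);}
\foreach \i in {1,2,3,4}{
  \draw[->] (0,-0.35-0.5*\i) node[left] {line $\i$} -- (2*\i,-0.35-0.5*\i);}
\end{tikzpicture}
\caption{A corridor of size $4$. All passengers board at $O$.}
\label{fig:corridor}
\end{figure}

\begin{proposition}\label{prop:corridor}
Consider an equilibrium of a corridor with regular frequencies. Let $W_d=\alpha_1+\dots+\alpha_d$, with $W_0=0$, and let
\[
u_d=\frac{x_d}{\sum_{i\ge d}(\vb_i-x_i)} .
\]
Then
\begin{equation}\label{eq:rec}
u_d(\gamma+W_{d-1})\le\alpha_d\le u_d(\Gamma+W_{d-1}),
\end{equation}
and consequently the total waiting cost satisfies
\begin{equation}\label{eq:product}
\gamma\Big(\prod_{d=1}^n(1+u_d)-1\Big)\le W_n\le\Gamma\Big(\prod_{d=1}^n(1+u_d)-1\Big).
\end{equation}
\end{proposition}

\begin{proof}
The denominator of $u_d$ is positive because $\rho<1$. Let $F_d=\varphi_d+\dots+\varphi_n$, so that $x_d=\alpha_dF_d$. The lines $d,\dots,n$ carry all the passengers bound for $d,\dots,n$, and a flow $W_{d-1}F_d$ of passengers bound for earlier stops. Hence
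\[
\sum_{i\ge d}(\vb_i-x_i)=\sum_{i\ge d}(\vb_i-v_i)+W_{d-1}F_d .
\]
The left-hand side equals $\alpha_dF_d/u_d$, and the first term on the right lies between $\gamma F_d$ and $\Gamma F_d$. This gives \eqref{eq:rec}. It follows that $\gamma+W_d\ge(1+u_d)(\gamma+W_{d-1})$ and $\Gamma+W_d\le(1+u_d)(\Gamma+W_{d-1})$, which gives \eqref{eq:product}.
\end{proof}

Relation \eqref{eq:rec} has a simple interpretation. By Little's law, $\alpha_d$ is the number of passengers waiting to go to $d$, and the places on a line are shared in proportion to these numbers. To obtain a given share of their lines, the passengers bound for $d$ must form a crowd proportional to the crowd bound for all earlier stops. Waiting costs are therefore multiplied along the corridor, whereas under the direct flow they are added.

\section{Price of anarchy}\label{sec:poa}

We are now ready to prove the three main results.

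\subsection{The worst case at a given load}

\begin{theorem}\label{teo:load}
Let $0<\rho<1$ and $m=\min\{n,D\}$, and let $G_m$ be given by \eqref{eq:G}. Consider instances with at most $n$ lines, at most $D$ destinations, load $\rho$ and common in-vehicle times.
\begin{enumerate}
\item[(a)] If the frequencies are regular, then $PoA\le\kappa\,G_m(\rho)$.
\item[(b)] For every regular $f$ and every $\delta>0$, there is such an instance, with all lines of type $f$, for which $PoA\ge G_m(\rho)/\kappa-\delta$.
\end{enumerate}
In particular, when $\kappa=1$ the supremum of the price of anarchy is $G_m(\rho)$.
\end{theorem}

\begin{proof}
(a) All assignments have the same in-vehicle cost. Hence $PoA\le W/B$, where $W=\alpha(\cD)$ is the waiting cost of the equilibrium and $B\le W$ is that of the optimum.

Given a line flow $y$, we partition $\cD$ into blocks $Q_1,Q_2,\dots$, and we write $W_k=\alpha(Q_1\cup\dots\cup Q_k)$, with $W_0=0$. Suppose that $Q_1,\dots,Q_{k-1}$ have been chosen and that the set $P$ of remaining destinations is non-empty. Both $y$ and $v$ distribute $x(P)$ over the lines of $A(P)$, so some $i\in A(P)$ has $y_i(P)\ge v_i(P)$. Let $Q_k=\{d\in P:i\in A_d\}$. This block is non-empty, and line $i$ serves no destination of a later block. There are therefore at most $m$ blocks.

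Put $z_k=y_i(Q_k)=y_i(P)$. Then $z_k\ge v_i(P)=\varphi_i\,\alpha(Q_k)$, and
\[
0<\vb_i-z_k\le(\vb_i-v_i)+v_i(\cD\setminus P)\le\varphi_i(\Gamma+W_{k-1}).
\]
With $a_k=z_k/(\vb_i-z_k)$, we obtain $\alpha(Q_k)\le a_k(\Gamma+W_{k-1})$, and so
\begin{equation}\label{eq:blocks}
1+W/\Gamma\le\prod_k(1+a_k).
\end{equation}

We use \eqref{eq:blocks} for two choices of $y$. If $y_i\le\rho\vb_i$ for all $i$, then $a_k\le b$, and the product is at most $(1+b)^m$. If $y$ is optimal, then
\[
a_k\le\frac{z_k}{\vb_i-y_i}\le\frac{y_i(Q_k)}{\gamma f_i(y_i)}\le\frac1\gamma\sum_{d\in Q_k}\omega_d(y).
\]
In this case $\sum_ka_k\le B/\gamma$, and the product is at most $(1+B/(\gamma m))^m$. Setting $a=\min\{b,B/(\gamma m)\}$, we conclude that
\[
\frac WB\le\frac{\Gamma\big((1+a)^m-1\big)}{\gamma ma}=\frac\kappa m\sum_{j=0}^{m-1}(1+a)^j\le\kappa\,G_m(\rho),
\]
because $1+b=1/(1-\rho)$.

(b) Take a corridor of size $m$ with zero in-vehicle times, $\vb_i=M^{-i}$ for some $M>1$, and $x_d=\rho\vb_d$. Its load is $\rho$, and the direct flow shows that $OSC\le\Gamma mb$. As $M\to\infty$, every $u_d$ tends to $b$. By \eqref{eq:product}, the price of anarchy is bounded below by a quantity that tends to
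\[
\frac{\gamma\big((1+b)^m-1\big)}{\Gamma mb}=\frac{G_m(\rho)}{\kappa}.\qedhere
\]
\end{proof}

\begin{corollary}
When $\kappa=1$, inequality \eqref{eq:cost} is sharp for every $n$ and at every level of cost. That is, for each $S>0$ there are instances with $n$ lines along which $OSC\to S$ and $1+WSC/\gamma\to(1+S/(\gamma n))^n$.
\end{corollary}

\begin{proof}
Use the corridors of part (b) with $m=n$ and $b=S/(\gamma n)$. The limit of $WSC$ is given by \eqref{eq:product}. We have $OSC\le S$, and \eqref{eq:cost} forces $\liminf OSC\ge S$.
\end{proof}

\begin{remark}
Part (a) needs common in-vehicle times, because of Pigou's example (compare \cite{R}). Take one destination, two regular lines with in-vehicle times $0$ and $H$, and $x_1=\vb_1$. Any load can be obtained by choosing $\vb_2$. The slow line must carry flow, so $WSC\ge H\vb_1$ by Lemma \ref{lem:eq}(b). Sending a fraction $H^{-1/2}$ of the demand on it costs $O(\sqrt H)$. For general in-vehicle times there is thus no bound in terms of the load and the size alone, although \eqref{eq:cost} still applies.
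\end{remark}

\subsection{Demand close to capacity}

We now fix the lines and let the demand grow, as in the examples of \cite{ODL}. Let $\xb$ be a positive demand vector with load $1$. We study $x=\rho\xb$ as $\eps=1-\rho$ tends to $0$.

A set $P\subseteq\cD$ is \emph{tight} if $\xb(P)=\vb(A(P))$. A destination is \emph{critical} if it belongs to a tight set, and at least one is critical because $\xb$ has load $1$. Intersections of tight sets are tight (Proposition \ref{prop:lattice}), so each critical $d$ belongs to a smallest tight set $P_d$.

\begin{definition}
The \emph{level} $\ell(d)$ of a critical destination $d$ is the largest $k$ for which there is a chain $P_{d_1}\supsetneq\dots\supsetneq P_{d_k}=P_d$. The \emph{depth} $\Delta$ is the largest level.
\end{definition}

Along a chain, both $P$ and $A(P)$ decrease strictly, so $1\le\Delta\le\min\{n,D\}$. In a corridor with $\xb_d=\vb_d$ we have $P_d=\{d,\dots,n\}$, so $\ell(d)=d$ and $\Delta=n$, whatever the capacities are.

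\begin{theorem}\label{teo:pole}
Fix an instance with regular frequencies and arbitrary in-vehicle times, and let $x=\rho\xb$. As $\rho\to1$, uniformly over the equilibria, $\alpha_d=\Theta\big((1-\rho)^{-\ell(d)}\big)$ if $d$ is critical, and $\alpha_d=O(1)$ otherwise. Moreover, $OSC=\Theta\big((1-\rho)^{-1}\big)$, and therefore
\[
PoA=\Theta\big((1-\rho)^{1-\Delta}\big).
\]
The implied constants depend on the instance and on $\xb$.
\end{theorem}

\begin{proof}
The in-vehicle cost of any assignment is $O(1)$. Every line flow has a line with $y_i\ge\rho\vb_i$, so $OSC\ge\gamma b$ by \eqref{eq:SClow} and \eqref{eq:reg}. A line flow with $y_i\le\rho\vb_i$ for all $i$ has waiting cost at most $\sum_iy_i/f_i(y_i)\le n\Gamma b$. This gives the order of $OSC$, and only the estimates for $\alpha_d$ remain.

It is enough to show that every sequence of equilibria with $\eps\to0$ has a subsequence along which these estimates hold. We pass to a subsequence on which every $\alpha_d$ and every ratio $\alpha_e/\alpha_d$ converges in $[0,\infty]$. We write $X\lesssim Y$ if $X/Y$ is bounded along it.

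\emph{Step 1: critical destinations have $\alpha_d\gtrsim1/\eps$.} For every $P\subseteq\cD$,
\begin{equation}\label{eq:slack}
\sum_{i\in A(P)}\big[(\vb_i-v_i)+v_i(\cD\setminus P)\big]=\vb(A(P))-(1-\eps)\xb(P).
\end{equation}
If $P$ is tight, the right-hand side is $\eps\xb(P)$. All the terms are non-negative, so
\begin{equation}\label{eq:small}
\vb_i-v_i\lesssim\eps\quad\text{and}\quad v_i(\cD\setminus P)\lesssim\eps\qquad\text{for $P$ tight and } i\in A(P).
\end{equation}
If $d$ is critical, \eqref{eq:reg} now gives $\varphi(A_d)\lesssim\eps$. Hence $\alpha_d\ge x_d/\varphi(A_d)\gtrsim1/\eps$.

\emph{Step 2: if $\alpha_d\to\infty$, then $d$ is critical and $\alpha_e\gtrsim\alpha_d$ for all $e\in P_d$.} Whenever $\alpha_e\to\infty$, we have $T_e\ge\alpha_e/x_e\to\infty$. By Lemma \ref{lem:eq}(b), eventually
\begin{equation}\label{eq:all}
v_{ie}=\alpha_e\varphi_i,\quad\text{and so}\quad\varphi_i\le\vb_i/\alpha_e,\qquad\text{for all } i\in A_e.
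\end{equation}
Let $P=\{e:\alpha_e\gtrsim\alpha_d\}$. By \eqref{eq:all}, $\varphi_i\lesssim1/\alpha_d$ for $i\in A(P)$, while $\alpha_e/\alpha_d\to0$ for $e\notin P$. Each term on the left of \eqref{eq:slack} is at most $\varphi_i(\Gamma+\alpha(\cD\setminus P))$, and hence tends to $0$. Thus $P$ is tight. It contains $d$, which proves the claim. In particular, $\alpha_d$ is bounded if $d$ is not critical.

For the last two steps, let $d$ be critical and put
\begin{equation}\label{eq:QL}
Q_d=\{e\text{ critical}:P_e=P_d\},\qquad L_d=A(P_d)\setminus A(P_d\setminus Q_d).
\end{equation}
Each line of $L_d$ serves some member of $Q_d$ and no member of $P_d\setminus Q_d$. By Steps 1 and 2, all the $\alpha_e$ with $e\in Q_d$ have the same order as $\alpha_d$.

\emph{Step 3: $\alpha_d\lesssim\eps^{-\ell(d)}$.} We use induction on the level. By Proposition \ref{prop:blocks}(a), $\vb(L_d)=\xb(Q_d)$, so
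\[
\eps\xb(Q_d)\le\sum_{i\in L_d}\big(\vb_i-v_i(Q_d)\big)\le\sum_{i\in L_d}\varphi_i\Big(\Gamma+\sum_{e\notin Q_d:\ i\in A_e}\alpha_e\Big).
\]
By Proposition \ref{prop:blocks}(b), each $e$ in the inner sum is either not critical or has level less than $\ell(d)$. The last bracket is therefore $O(\eps^{1-\ell(d)})$, including when $\ell(d)=1$. By \eqref{eq:all}, $\varphi_i\lesssim1/\alpha_d$ for $i\in L_d$. Hence $\eps\lesssim\eps^{1-\ell(d)}/\alpha_d$, as required.

\emph{Step 4: $\alpha_d\gtrsim\eps^{-\ell(d)}$.} For $\ell(d)=1$ this is Step 1. Otherwise, choose a critical $e$ with $P_e\supsetneq P_d$ and $\ell(e)=\ell(d)-1$. By Proposition \ref{prop:blocks}(c), some line $i\in L_d$ serves a destination $e'\in P_e\setminus P_d$. Applying \eqref{eq:small} to $P_d$ and using \eqref{eq:all}, we get
\[
\alpha_{e'}\varphi_i=v_{ie'}\lesssim\eps\qquad\text{and}\qquad\alpha(Q_d)\varphi_i=v_i(P_d)\to\vb_i .
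\]
Therefore $\alpha_d\gtrsim1/\varphi_i\gtrsim\alpha_{e'}/\eps\gtrsim\alpha_e/\eps$, where the last inequality comes from Step 2. Induction on the level completes the proof.
\end{proof}

\begin{remark}
Having $\Delta\ge2$ requires several sets to be tight at once. This is what happens in a corridor when each line is sized in proportion to the demand for its terminal. Perturbing the demand does not restore efficiency. Take a corridor with $\kappa=1$, $\vb_i=1$, $\xb_n=1$ and $\xb_d=1-\eta$ for $d<n$, where $0<\eta<1$. Then $\Delta=1$, and the direct flow gives $OSC=\gamma b+O(1)$. By \eqref{eq:product},
\[
\lim_{\rho\to1}PoA=\prod_{j=1}^{n-1}\Big(1+\frac{1-\eta}{j\eta}\Big),
\]
which has order $\eta^{1-n}$ for small $\eta$.
\end{remark}

\begin{remark}\label{rem:single}
The divergence is caused by the freedom to wait for several lines. Suppose that, in the setting of Theorem \ref{teo:pole}, each passenger must choose one line in advance. The Wardrop condition then gives $\sum_{i,d}(v_{id}-y_{id})(t_{id}+1/\varphi_i)\le0$ for every line flow $y$. Choosing $y$ with $y_i\le\rho\vb_i$, we get
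\[
\eps\sum_i\frac{\vb_i}{\varphi_i}\le\sum_i\frac{\vb_i-v_i}{\varphi_i}+\sum_i\frac{v_i-y_i}{\varphi_i}\le n\Gamma+O(1).
\]
Such an equilibrium costs $O(1/\eps)$, and so stays within a bounded factor of $OSC$.
\end{remark}

\subsection{Comparison with a larger demand}

In road networks, an equilibrium costs at most $1/(\sigma-1)$ times the optimum for $\sigma$ times the demand, whatever the size of the network \cite{RT}. For common lines, this constant is correct with two lines and fails with three. We now indicate the demand in the notation for the costs.

\begin{theorem}\label{teo:bicriteria}
Let $\sigma>1$ and suppose that $\sigma x$ has load less than $1$. For arbitrary in-vehicle times, and without assuming regularity, every equilibrium for the demand $x$ satisfies
\begin{equation}\label{eq:bicriteria}
WSC(x)\le\frac1\sigma\Big(\frac{\sigma}{\sigma-1}\Big)^{n-1}OSC(\sigma x).
\end{equation}
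For every $n\ge2$, every $\sigma>1$ and every regular $f$, the constant is best possible among instances with $n$ lines of type $f$.
\end{theorem}

\begin{proof}
Let $y^*$ be optimal for $\sigma x$, and apply Lemma \ref{lem:order} to $y=y^*/\sigma$. Put $\xi_k=\tau_k+\sum_dq_{kd}\,\omega_d(y^*)/\sigma$, so that $\sum_k\xi_k=OSC(\sigma x)/\sigma$.

If $v_k\le y_k^*$, then $\varphi_k\ge f_k(y_k^*)$, and \eqref{eq:ck} gives $c_k\le\xi_k$. If $v_k>y_k^*$, then $(\sigma-1)y_k\le v_k-y_k\le\varphi_kC_{k-1}$. Since $q_{kd}\le1$, in this case \eqref{eq:ck} gives $c_k\le\tau_k+C_{k-1}/(\sigma-1)$. In both cases
\[
C_k\le\frac{\sigma}{\sigma-1}\,C_{k-1}+\xi_k ,
\]
and \eqref{eq:bicriteria} follows because $C_0=0$.

For the lower bound we attach Pigou's example to a corridor. Take a corridor of size $n-1$ with zero in-vehicle times and $\vb_i=M^{-i}$, and let $V=\vb_1+\dots+\vb_{n-1}$. Add a line $0$ that serves only destination $1$, with in-vehicle time $H>0$ and $\vb_0=\sigma V$. Fix $0<r<1/\sigma$, and let $x_1=V$ and $x_d=r\vb_d$ for $d\ge2$.

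The demand $\sigma x$ can be carried by sending a flow $\sigma r\vb_d$ to each destination $d\ge1$ on line $d$, and the remainder on line $0$. Hence, as $H\to\infty$,
\[
OSC(\sigma x)\le\sigma(V-r\vb_1)H+O(1).
\]

At an equilibrium for $x$, the corridor cannot carry all of $x_1$. Line $0$ is therefore used, and $T_1\ge H$. Lemma \ref{lem:eq}(a) gives $\varphi_1\le1/H$. As line $1$ serves only destination $1$,
\[
\alpha_1=v_1/\varphi_1\ge\vb_1/\varphi_1-\Gamma\ge H\vb_1-\Gamma .
\]
We still have $v_{id}=\alpha_d\varphi_i$ whenever $1\le d\le i$, so the proof of \eqref{eq:rec} is valid for $d\ge2$. Thus
\[
WSC(x)\ge(H\vb_1-\Gamma)\prod_{d=2}^{n-1}(1+u_d).
\]
Let $H\to\infty$ and then $M\to\infty$, so that $V/\vb_1\to1$ and $1+u_d\to1/(1-r)$. Our lower bound for $WSC(x)/OSC(\sigma x)$ tends to $\sigma^{-1}(1-r)^{1-n}$. It remains to let $r\to1/\sigma$.
\end{proof}

\begin{corollary}
For $n\ge2$, the least $\sigma>1$ that guarantees $WSC(x)\le OSC(\sigma x)$ on all instances with $n$ lines is the root $\sigma_n>1$ of $\sigma^{n-2}=(\sigma-1)^{n-1}$. We have $\sigma_2=2$, $\sigma_3=(3+\sqrt5)/2$ and $\sigma_n\sim n/\ln n$.
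\end{corollary}

\begin{proof}
The constant in \eqref{eq:bicriteria} decreases strictly from $\infty$ to $0$, and equals $1$ at $\sigma_n$. Taking logarithms and using $1/\sigma\le\ln\frac{\sigma}{\sigma-1}\le1/(\sigma-1)$, we get $(\sigma_n-1)\ln\sigma_n\le n-1\le\sigma_n\ln\sigma_n$. This gives the asymptotic formula.
\end{proof}

\section{Numerical examples}\label{sec:num}

The extremal instances of Theorem \ref{teo:load} have lines of very different sizes. In this section we show that the effect is also present with ordinary data. All the values follow from Proposition \ref{prop:corridor}.

\subsection{Example with two lines}

We take the Poisson frequencies of \cite[Section 5.1]{ODL}, with $K=20$ places per bus and $\mu_1=16$, $\mu_2=10$ buses per hour. With one destination, the equilibrium found there is optimal for all demands between $448.65$ and the capacity $520$.

Let the same two lines form a corridor, with $t_1=1/4$ and $t_2=1/2$ hours and $x=\rho\,(320,200)$. Then $\gamma=10.5$, $\Gamma=20$, $u_1=8b/13$ and $u_2=b$. From \eqref{eq:product} and the direct flow,
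\[
WSC\ge\gamma u_1u_2\ge6b^2,\qquad OSC\le40b+180 .
\]
A second destination is thus enough to make the price of anarchy diverge at capacity.

\subsection{Example with lines of equal capacity}

Consider a corridor whose lines all have the power frequency with $\beta=1$, $K=20$ and $\mu=10$. Let $x_d=200\rho$ and $t_d=d/10$ hours. Then $\gamma=\Gamma=20$ and $u_d=b/(n-d+1)$. The waiting cost at equilibrium is exactly
\[
20\Big(\prod_{j=1}^n\Big(1+\frac bj\Big)-1\Big)=20\Big(\binom{n+b}{n}-1\Big),
\]
while that of the direct flow is $20nb$. Table \ref{tab} gives the social costs for $n=4$, including the in-vehicle cost $200\rho$.

\begin{table}[ht]
\begin{tabular*}{\hsize}{@{\extracolsep{\fill}}cccc@{}}
\hline
Load $\rho$ & $WSC$ & Cost of the direct flow & Lower bound for $PoA$\\
\hline
$0.75$ & $830$ & $390$ & $2.12$\\
$0.80$ & $1540$ & $480$ & $3.20$\\
$0.90$ & $14460$ & $900$ & $16.06$\\
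$0.95$ & $177270$ & $1710$ & $103.66$\\
\hline
\end{tabular*}
\caption{A corridor with four lines of equal capacity.}
\label{tab}
\end{table}

\section{Conclusions}

The return to efficiency at high demand observed in \cite{ODL} does not extend to two destinations, even at a single stop. For regular frequencies, we have found the order of the price of anarchy near capacity in every instance. With common in-vehicle times, we have also found its worst value at each load, exactly for linear frequencies and within a factor less than $2$ for Poisson arrivals. Since a single stop is a particular transit network, the lower bounds apply to any extension of \cite{ODL} to general networks. The upper bounds are proved only for one boarding stop.

The model is stationary, and passengers mingle at the stop instead of queueing in order of arrival. The largest values in Table \ref{tab} are therefore best read as a warning about what the model predicts when short and long trips compete for the same buses. They also point to a simple remedy. By Remark \ref{rem:single}, a separate queue for each line keeps the loss bounded near capacity, although passengers still choose selfishly.

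\appendix

\section{Properties of $f_i$}\label{app:f}

The \emph{power frequency} of \cite{CCF} is $f(z)=\mu\big(1-(z/\mu K)^\beta\big)$, with $\beta>0$. The \emph{Poisson frequency} of \cite{CC} is $f(z)=\mu(1-r^K)$, where $r\in[0,1)$ solves $\mu(r+\dots+r^K)=z$. For $z>0$ this equals $z(1/r-1)$, which is the form used in \cite{ODL}. In both models $\vb=\mu K$, and changing $\mu$ does not change the type of the line.

\begin{proposition}
The power frequency is regular with $\gamma=K\min\{1,1/\beta\}$ and $\Gamma=K\max\{1,1/\beta\}$. The Poisson frequency is regular with $\gamma=(K+1)/2$ and $\Gamma=K$.
\end{proposition}

\begin{proof}
On $[0,1]$, the function $\theta\mapsto\theta^p$, with $p>0$, lies between its chord and its tangent at $1$. Hence
\begin{equation}\label{eq:power}
\min\{1,p\}(1-\theta)\le1-\theta^p\le\max\{1,p\}(1-\theta).
\end{equation}
Taking $\theta=z/\mu K$ and $p=\beta$ gives the first statement. For the second,
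\[
\frac{\vb-z}{f(z)}=\sum_{j=1}^K\frac{1-r^j}{1-r^K}.
\]
By \eqref{eq:power} with $\theta=r^K$ and $p=j/K$, the $j$-th term lies between $j/K$ and $1$.
\end{proof}

\section{Properties of tight sets}

The following facts are a weighted form of the decomposition in \cite{DM}. Let $g(P)=\vb(A(P))-\xb(P)$, which is non-negative because $\xb$ has load $1$.

\begin{proposition}\label{prop:lattice}
If $P$ and $P'$ are tight, then so are $P\cup P'$ and $P\cap P'$, and $A(P\cap P')=A(P)\cap A(P')$.
\end{proposition}

\begin{proof}
We always have $A(P\cap P')\subseteq A(P)\cap A(P')$. If $J$ is the difference between these two sets, then
\[
g(P\cup P')+g(P\cap P')+\vb(J)=g(P)+g(P')=0 .
\]
The three terms on the left are non-negative, so they all vanish.
\end{proof}

\begin{proposition}\label{prop:blocks}
Let $d$ and $e$ be critical, and let $Q_d$ and $L_d$ be given by \eqref{eq:QL}.
\begin{enumerate}
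\item[(a)] $\vb(L_d)=\xb(Q_d)$.
\item[(b)] If $e\notin Q_d$ is served by a line of $L_d$, then $P_e\supsetneq P_d$.
\item[(c)] If $P_e\supsetneq P_d$, then some line of $L_d$ serves a destination in $P_e\setminus P_d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note first that a tight set that meets $Q_d$ contains $P_d$.

(a) If $d'\in P_d\setminus Q_d$, then $P_{d'}\subsetneq P_d$, so $P_{d'}$ does not meet $Q_d$. Thus $P_d\setminus Q_d$ is a (possibly empty) union of tight sets, and it is tight. Subtracting its tightness equation from that of $P_d$ gives the claim.

(b) The line belongs to $A(P_e)\cap A(P_d)=A(P_e\cap P_d)$, and it serves no member of $P_d\setminus Q_d$. Hence $P_e$ meets $Q_d$, and so $P_e\supseteq P_d$. The inclusion is strict because $e\notin Q_d$.

(c) Otherwise, no line of $L_d$ serves a member of $P_e\setminus Q_d$, so $A(P_e\setminus Q_d)\subseteq A(P_e)\setminus L_d$. Since $L_d\subseteq A(P_e)$ and $Q_d\subseteq P_e$, part (a) gives $g(P_e\setminus Q_d)\le0$. Then $P_e\setminus Q_d$ is a tight set that contains $e$ and is smaller than $P_e$, a contradiction.
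\end{proof}

\end{document}
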